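# When the Sigmoid LMSER Rule Performs True PCA on Gaussian Inputs: The Role of an Omitted Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Xu (1993) observed that identical sigmoid units trained by Least Mean Square Error Reconstruction (LMSER) tune to individual principal components. His simulations omitted the sigmoid's derivative from the gradient. We ask whether the omission matters, and show that it can reverse the outcome. We study the averaged learning equations for two or more units, a Gaussian input with distinct eigenvalues, and an odd sigmoid that is concave on the positive axis. For the rule without the derivative, we give an exact criterion for the linear stability of true Principal Component Analysis (PCA). The criterion is met at every input amplitude if the sigmoid's slope at zero is at most one. Under the nonlinear Oja rule, true PCA is always unstable. We then treat weak inputs and sigmoids with a nonzero cubic term. If the slope is below one, then from almost every initial weight matrix the rule without the derivative converges exactly to the principal eigenvector directions, once the amplitude is below a bound that depends on that matrix. The exact gradient instead equalizes the variances captured by the units as the amplitude tends to zero.*

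**Keywords**—LMSER, PCA nets, Symmetry breaking, Straight-through estimator, Convergence analysis.

## 1. INTRODUCTION

A symmetrical layer of linear units can learn the principal subspace of its input, but it has no preferred basis in that subspace (Baldi & Hornik, 1989; Oja, 1989; Xu, 1993). The global convergence of such nets has been studied in depth (Yan, Helmke, & Moore, 1994; Lipshutz & Lipshutz, 2026). True PCA, with one eigenvector for each unit, is usually obtained by treating the units differently. One can use an ordered circuit (Sanger, 1989), unequal amplifying factors (Xu, 1993; Yoshizawa, Helmke, & Starkov, 2001), or unequal penalties (Bao et al., 2020). One can also keep the symmetry and redesign the objective (Möller, 2020; Kanavati & Katsnith, 2026).

Xu (1993, Section 3.3) reported a simpler route. When all units had the same sigmoid, the weights in his simulations approached individual eigenvectors. He gave no proof, but suggested that the units work at different slopes of the sigmoid, which then act as unequal amplifying factors. Later work connected these rules with the separation of non-Gaussian sources (Karhunen & Joutsensalo, 1994), and Oja (1997) analyzed stability for whitened inputs. For Gaussian inputs, nonlinear autoencoders have been studied mainly through their error and its gradient dynamics (Nguyen, 2021; Refinetti & Goldt, 2022; Shevchenko et al., 2023). Closest in spirit is the observation of Kanavati, Katsnith, and Tsuneki (2024), for a variance-normalized model, that the balance between the encoder and decoder terms matters on unwhitened data. To our knowledge, none of these works determines when Xu's rules perform true PCA.

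Our question comes from a detail of Xu's experiment. He derived the gradient of the reconstruction error, but simulated a simplified rule in which the sigmoid's derivative is replaced by one. This device is now called the straight-through estimator (Bengio, Léonard, & Courville, 2013, who credit Hinton). *Does the selection of eigenvectors come from the LMSER principle, or from this simplification?* Gaussian inputs are the natural test, since they have no structure beyond their covariance. We work throughout with the averaged equations, distinct eigenvalues, and odd sigmoids that are concave on the positive axis.

In Section 2, we separate the average slope of each unit from its nonlinear distortion. Unequal slopes alone turn out to leave a whole manifold of equilibria.

In Section 3.1, we obtain an exact stability criterion for any number of units and any amplitude (Theorem 1). True PCA is stable for the simplified rule whenever the slope at zero is at most one. For steeper sigmoids it becomes stable above a critical amplitude. For the nonlinear Oja rule it is always unstable.

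Sections 3.2 and 3.3 concern weak inputs and sigmoids with a nonzero cubic term. For slopes below one, the simplified rule converges to true PCA from almost every start, provided the input is weak enough for that start (Theorem 2). The exact gradient does the opposite: in the weak input limit, all units capture the same variance (Theorem 3).

## 2. ONE LAYER SIGMOID NETS WITH GAUSSIAN INPUTS

### 2.1. The Net and Its Three Learning Rules

Let $x\sim N(0,\Sigma)$ in $\mathbb R^{n_0}$, where $\Sigma$ has eigenvalues $\lambda_1>\dots>\lambda_{n_0}>0$ and unit eigenvectors $\phi_1,\dots,\phi_{n_0}$. There are $n$ units, $2\le n\le n_0$, and the weight matrix $W$ has rows $w_i^\top$. Put

$$y=Wx,\qquad z_i=s(y_i),\qquad \hat x=W^\top z,\qquad J=\tfrac12E\|x-\hat x\|^2 .$$

A *sigmoid* is an odd smooth function $s$, bounded together with each of its derivatives, such that $s'>0$ everywhere and $s''\le0$ on $[0,\infty)$. We write $\beta=s'(0)$. Xu's choice $\tanh(\beta y)$ is an example.

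With $S'=\operatorname{diag}[s'(y_i)]$, the *exact LMSER rule* $\dot W=-\nabla J$ is

$$\dot W=E\big[z(x-\hat x)^\top+S'W(x-\hat x)x^\top\big].\tag{1}$$

We compare it with the family

$$\dot W=E\big[z(x-\hat x)^\top+\gamma W(x-\hat x)x^\top\big],\qquad \gamma\ge0 .\tag{2}$$

The case $\gamma=1$ is Xu's *simplified rule*. The case $\gamma=0$ is the *nonlinear Oja rule*, his eqn (19).

An *eigenstate* is an equilibrium whose rows are nonzero multiples of distinct eigenvectors. It is *principal* if these are $\phi_1,\dots,\phi_n$ in some order. An equilibrium is called *stable* if all eigenvalues of its linearization have negative real part, and *unstable* if one has positive real part.

We use the Frobenius inner product for matrices. We write $[A,B]=AB-BA$, and $A^{\circ3}$ for the entrywise cube.

### 2.2. Slope and Distortion: Unequal Slopes Do Not Select a Basis

For a scalar $y\sim N(0,v)$, define

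$$d(v)=Es'(y),\qquad k(v)=Es(y)^2,\qquad \tau(v)=E[ys(y)]=v\,d(v),$$

$$\nu(v)=k(v)-v\,d(v)^2,\qquad \rho(v)=\tau(v)/k(v).$$

Thus $d$ is the average slope, and $\nu$ is the variance of the distortion $h(y)=s(y)-d(v)y$.

**LEMMA 1.** *For $v>0$ we have $d'<0$, $k'>0$, $\tau'>0$, $\nu>0$, $\nu'\ge0$ and $\rho'>0$. As $v$ runs from $0$ to $\infty$, $d$ runs from $\beta$ to $0$, $\tau$ from $0$ to $\infty$, and $\rho$ from $1/\beta$ to $\infty$.*

*Proof.* The derivative of $Eg(y)$ in $v$ is $E[yg'(y)]/(2v)$. This gives the first three signs. The limits follow from Taylor expansion at zero, the boundedness of $k$, and $\tau\sim s(\infty)\sqrt{2v/\pi}$ at infinity.

The function $h$ is odd, not identically zero, and concave on $[0,\infty)$, and $E[yh(y)]=0$. Hence $\nu>0$, and there is $y_0>0$ such that $h\ge0$ on $[0,y_0]$ and $h\le0$ beyond $y_0$. Using $E[yh(y)]=0$ twice,

$$v\nu'(v)=E[yh(y)h'(y)]=E\big[yh(y)\big(h'(y)-h'(y_0)\big)\big]\ge0,$$

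since the last integrand is nonnegative.

Finally, $1/\rho$ is the mean of $s(y)/y$ under the density on $y>0$ proportional to $ys(y)e^{-y^2/2v}$. Its derivative is $1/(2v^2)$ times the covariance of $s(y)/y$ and $y^2$ under that density. This is negative because $s(y)/y$ is nonincreasing and not constant. Q.E.D.

Let $v_i=w_i^\top\Sigma w_i$ and $D=\operatorname{diag}[d(v_i)]$. Following Bussgang (1952), write $z=Dy+h$. Gaussian integration by parts gives $E[hx^\top]=0$. Put

$$R=E[hh^\top],\qquad U=D^{1/2}W,\qquad P=U^\top U .$$

The map $W\mapsto U$ is a diffeomorphism, since it rescales each row and $u_i^\top\Sigma u_i=\tau(v_i)$. Because $x-\hat x=(I-P)x-W^\top h$, eqn (2) and the error become

$$\dot W=DW\Sigma(I-P)+\gamma W(I-P)\Sigma-RW,\tag{3}$$

$$J=\tfrac12\operatorname{tr}[(I-P)\Sigma(I-P)]+\tfrac12\operatorname{tr}(WW^\top R).\tag{4}$$

Let $P_*$ be the orthogonal projector onto the span of $\phi_1,\dots,\phi_n$. Then

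$$\mathcal M=\{U:U^\top U=P_*\}$$

is the manifold of orthonormal bases of the principal subspace. The first two terms of eqn (3) vanish on all of $\mathcal M$, however unequal the slopes $d(v_i)$ are. Any preference among these bases must therefore come from the distortion $R$.

## 3. THEORETICAL STUDIES ON SYMMETRY BREAKING

### 3.1. Local Analysis at Every Amplitude: An Exact Stability Criterion

By Lemma 1, the equation

$$\lambda_i=\frac{k(v_i)+\gamma\tau(v_i)}{d(v_i)+\gamma}\tag{5}$$

has a unique solution $v_i>0$, which increases from $0$ to $\infty$ with $\lambda_i$. In this subsection, $d_i,k_i,\tau_i,\nu_i,\rho_i$ denote values at this solution.

**THEOREM 1.** *Let $s$ be any sigmoid and let $\gamma\ge0$. The eigenstates of eqn (2) are the matrices whose rows are $\pm\sqrt{v_i/\lambda_i}\,\phi_i^\top$ for $n$ distinct indices $i$. All nonprincipal eigenstates are unstable. The principal ones are stable if and only if*

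$$\gamma^2\rho_{n-1}\rho_n>1,\tag{6}$$

*and they are unstable if $\gamma^2\rho_{n-1}\rho_n<1$.*

*Proof.* Use coordinates in which $\Sigma$ is diagonal, and rewrite eqn (3) as

$$\dot W=(D+\gamma I-\gamma WW^\top D)W\Sigma-KW,\qquad K=E[zz^\top]=DW\Sigma W^\top D+R .$$

Label each unit by its eigenvector, so that $w_i=r_i\phi_i$. Then $K$ and $WW^\top$ are diagonal, and

$$\dot r_i=r_i\big[(d(v)+\gamma)\lambda_i-k(v)-\gamma\tau(v)\big]_{v=r_i^2\lambda_i}.$$

This gives eqn (5). The bracket has a negative derivative in $v$, so these $n$ radial directions are stable.

Put $q_i=d_ir_i^2=\tau_i/\lambda_i$, $\kappa_i=k_i/\lambda_i$ and $e_i=\lambda_i(1-q_i)$. Equation (5) implies

$$d_i+\gamma=\kappa_i+\gamma q_i,\qquad e_i=\frac{\nu_i}{d_i+\gamma},\qquad k_i=d_i\lambda_i+\gamma e_i .\tag{7}$$

By Lemma 1, $e_i$ is positive and strictly increasing with $\lambda_i$.

We now linearize in the other entries of $W$. Each $h_i$ is odd and orthogonal to $y_i$, so its Hermite expansion starts at degree three. For $i\ne j$, the entry $R_{ij}$ is therefore of third order in the correlation of $y_i$ and $y_j$, and it does not enter the linearization.

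If $\phi_l$ is used by no unit, the entry $W_{il}$ decouples:

$$\dot W_{il}=\kappa_i(\lambda_l-\lambda_i)W_{il}.$$

All these rates are negative at a principal eigenstate. At any other eigenstate, at least one is positive.

The remaining entries decouple in pairs. For units $i<j$, put $\delta=\lambda_i-\lambda_j>0$, $W_{ij}=r_ia$ and $W_{ji}=r_jb$. To first order,

$$(WW^\top)_{ij}=r_ir_j(a+b),\qquad K_{ij}=d_id_jr_ir_j(\lambda_ja+\lambda_ib),$$

$$\dot W_{ij}=-\delta\kappa_iW_{ij}-r_j\big[K_{ij}+\gamma d_j\lambda_j(WW^\top)_{ij}\big].$$

Together with the corresponding equation for $W_{ji}$, this gives $(\dot a,\dot b)^\top=-M(a,b)^\top$, where

$$M=\begin{pmatrix}\delta\kappa_i+q_j(d_i+\gamma)\lambda_j&q_j(d_i\lambda_i+\gamma\lambda_j)\\ q_i(d_j\lambda_j+\gamma\lambda_i)&-\delta\kappa_j+q_i(d_j+\gamma)\lambda_i\end{pmatrix}.$$

Direct expansion yields

$$\frac{\det M}{\delta}=-\delta\kappa_i\kappa_j+\kappa_iq_i\lambda_i(d_j+\gamma)-\kappa_jq_j\lambda_j(d_i+\gamma)-\gamma q_iq_j(d_i\lambda_i-d_j\lambda_j).$$

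By the first identity in eqn (7), the coefficient of $\lambda_i$ on the right is $(1-q_i)(\gamma^2q_iq_j-\kappa_i\kappa_j)$. The expression is antisymmetric in $i,j$, and $q_i/\kappa_i=\rho_i$. Hence the determinant factors:

$$\det M=\delta\,(e_i-e_j)\,\kappa_i\kappa_j\,(\gamma^2\rho_i\rho_j-1).\tag{8}$$

All factors but the last are positive. Thus $-M$ has a positive eigenvalue if $\gamma^2\rho_i\rho_j<1$, and a zero eigenvalue in the case of equality.

The same identity gives

$$\operatorname{tr}M=k_i+k_j+(\gamma q_iq_j\lambda_i-\kappa_je_i)+(\gamma q_iq_j\lambda_j-\kappa_ie_j).$$

If $\gamma^2\rho_i\rho_j>1$, then $\gamma q_iq_j\lambda_i>\kappa_jk_i/\gamma>\kappa_je_i$ by eqn (7), and likewise with $i,j$ exchanged. The trace and determinant are then positive, so the pair is stable.

Finally, $\rho_1>\dots>\rho_n$, so the decisive pair is $(n-1,n)$. Q.E.D.

**COROLLARY.** *For the nonlinear Oja rule, every eigenstate is unstable. For the simplified rule, the following hold.*

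1. *If $\beta\le1$, the principal eigenstates are stable for every $\Sigma$ with distinct positive eigenvalues.*
2. *If $\beta>1$ and the input is $\epsilon x$, there is $\epsilon_c>0$ such that they are unstable for $0<\epsilon<\epsilon_c$ and stable for $\epsilon>\epsilon_c$.*
3. *If $|s|\le1$ and $\lambda_n\ge2$, they are stable for every $\beta$.*

*Proof.* For $\gamma=0$ the left side of eqn (6) is zero. For $\gamma=1$ it increases continuously and strictly from $\beta^{-2}$ to $\infty$ with the amplitude, which gives 1 and 2. In case 3, $\tau_n=(1+d_n)\lambda_n-k_n>1>k_n$, so $\rho_{n-1}>\rho_n>1$. Q.E.D.

### 3.2. Global Analysis for Weak Inputs: Convergence to True PCA

From now on $\Sigma$ and $s$ are fixed, $s'''(0)\ne0$, and the net receives the input $\epsilon x$.

**THEOREM 2.** *Assume $s'''(0)\ne0$ and $\gamma>\beta$. For Lebesgue almost every $W_0$ there is $\epsilon_0(W_0)>0$ such that, for every $0<\epsilon<\epsilon_0(W_0)$, the solution of eqn (2) with input $\epsilon x$ and $W(0)=W_0$ converges exponentially to a principal eigenstate.*

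This covers the simplified rule with $\tanh(\beta y)$ and $\beta<1$. The limiting directions are exactly the eigenvectors at each such $\epsilon$. If $W_0$ is drawn from a fixed density, dominated convergence shows that the probability of reaching true PCA tends to one as $\epsilon\to0$.

The proof has four steps. The weights first approach $\mathcal M$ (Lemma 2), and then follow a slow flow on it (Lemma 3). That flow climbs a quartic function (Lemma 4), whose only local maxima are the eigenvector bases (Lemma 5).

We use two standard facts.

**(F1)** Suppose a smooth vector field has a compact manifold of equilibria whose normal eigenvalues avoid the imaginary axis. If each point of it has an eigenvalue with positive real part, the points attracted to the manifold form a null set. If all normal eigenvalues have negative real part, its basin is open, each trajectory in the basin converges, and the limit depends smoothly on the starting point (Fenichel, 1979; Falconer, 1983).

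**(F2)** For the gradient flow of an analytic function on a compact analytic Riemannian manifold, every trajectory converges to a critical point (Łojasiewicz, 1984). The points whose limits are unstable form a null set (Lee et al., 2019, applied to the time-one map).

Put $\eta=\epsilon^2$ and divide the learning rule by $\eta$, which only rescales time. The result is the rule for input $x$ and sigmoid $s(\epsilon y)/\epsilon$. This function is smooth and even in $\epsilon$, with derivatives polynomially bounded in $y$. Hence $D$, $R$, and the change of variables $W\leftrightarrow U$ are smooth in $\eta\ge0$. At $\eta=0$ we have $U=\sqrt\beta\,W$.

Taylor expansion gives $h_i=\frac16s'''(0)\eta\,(y_i^3-3v_iy_i)+O(\eta^2)$ in mean square. Therefore

$$R=\tfrac16s'''(0)^2\eta^2\,(W\Sigma W^\top)^{\circ3}+O(\eta^3).$$

Write $C=U\Sigma U^\top$, $T=C^{\circ3}$ and $c=s'''(0)^2/(6\beta^3)>0$. In the variable $U$, eqn (3) reads

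$$\dot U=F(U)+\eta H(U,\eta)+\eta^2Q(U,\eta),\tag{9}$$

$$F(U)=\beta U\Sigma(I-U^\top U)+\gamma U(I-U^\top U)\Sigma,\qquad Q(U,0)=-cTU .$$

Here $F+\eta H$ comes from the first two terms of eqn (3). By Section 2.2, *$H$ vanishes on $\mathcal M$ for every $\eta$.*

**LEMMA 2.** *For $\gamma\ge0$, the basin $\mathcal B$ of $\mathcal M$ under $\dot U=F(U)$ is open and has full measure. The limit map $\pi:\mathcal B\to\mathcal M$ is a smooth submersion. At $U\in\mathcal M$, its derivative $\pi'(U)$ is the projection onto the tangent space of $\mathcal M$ along the range of $F'(U)$.*

*Proof.* The matrix $N=I-UU^\top$ satisfies $\dot N=-(\beta+\gamma)(CN+NC)$. Hence $N(t)=\Phi N(0)\Phi^\top$, where $\dot\Phi=-(\beta+\gamma)C\Phi$ and $\Phi(0)=I$. Since $C\succeq0$, $\Phi$ is a contraction, and $U$ stays bounded.

Suppose $U(0)$ has full rank, so that $N(0)\preceq(1-g)I$ for some $0<g\le1$. This inequality persists. Thus $C\succeq g\lambda_{n_0}I$, and $N\to0$ exponentially. Moreover,

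$$\frac{d}{dt}\operatorname{tr}C=2\beta\|U\Sigma-CU\|^2+O(\|N\|).$$

So $\|U\Sigma-CU\|^2$ is integrable. It has a bounded derivative, and therefore tends to zero. Consequently $U$ approaches one of finitely many disjoint compact manifolds of equilibria, each consisting of the orthonormal bases of the span of $n$ eigenvectors.

At a point of such a manifold, write a perturbation as $(\Omega+X)U+Y$, with $\Omega$ skew, $X$ symmetric and $YU^\top=0$. The tangent part is $\Omega U$. Using $U\Sigma=CU$, we find

$$F'(U)[(\Omega+X)U+Y]=-2(\beta CX+\gamma XC)U+\beta(Y\Sigma-CY).\tag{10}$$

The normal eigenvalues are $-(\beta+\gamma)(\lambda_i+\lambda_j)$ and $\beta(\lambda_l-\lambda_i)$, where $\phi_i,\phi_j$ lie in the span and $\phi_l$ does not. None is zero, and all are negative only on $\mathcal M$. By (F1), $\mathcal B$ is open and has full measure, and $\pi$ is smooth.

The map $\pi$ fixes $\mathcal M$, so it is a submersion near $\mathcal M$. It is constant on trajectories, so it is a submersion on all of $\mathcal B$, and $\pi'F=0$. Differentiating this identity on $\mathcal M$ gives $\pi'F'=0$, which proves the last claim. Q.E.D.

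The *slow flow* of eqn (9) is the flow on $\mathcal M$ with vector field $\pi'(U)Q(U,0)$. Reduction through the limit map is a classical idea (Fenichel, 1979; Katzenberger, 1991). We prove the version needed here, which includes the term $\eta H$ and infinite times.

**LEMMA 3.** *Consider eqn (9) with any smooth $Q$ and any smooth $H$ that vanishes on $\mathcal M$. Let $U_\eta$ be solutions with $U_\eta(0)\to U_0\in\mathcal B$ as $\eta\to0$, and let $\Theta(\sigma)$ be the slow trajectory starting at $\pi(U_0)$.*

*(a) For small $\eta$, the solution exists for all $t\ge0$. For each fixed $\sigma>0$, we have $U_\eta(\sigma/\eta^2)\to\Theta(\sigma)$, and the distance from $U_\eta(t)$ to $\mathcal M$ is $O(\eta^2)$ uniformly in $t\ge\sigma/\eta^2$.*

*(b) Suppose $\Theta(\sigma)$ converges to a stable equilibrium $\Theta_*$ of the slow flow, and eqn (9) has equilibria $U^*_\eta\to\Theta_*$. Then, for each small enough $\eta>0$, $U_\eta(t)\to U_\eta^*$ exponentially.*

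*Proof.* Near $\mathcal M$, use the coordinates $\theta=\pi(U)$ and $\zeta=(I-UU^\top,\;U(I-P_*))$. Since $\pi'F=0$ and $F+\eta H$ vanishes at $\zeta=0$, eqn (9) takes the form

$$\dot\zeta=\mathcal A\zeta+\eta^2g_1,\qquad \dot\theta=\eta\,\mathcal H\zeta+\eta^2g_2 .\tag{11}$$

All coefficients are smooth in $(\theta,\zeta,\eta)$, and $g_2(\theta,0,0)$ is the slow field. By eqn (10),

$$\mathcal A(\theta,0,0)(N,Y)=\big(-(\beta+\gamma)(CN+NC),\ \beta(Y\Sigma-CY)\big).$$

This operator is negative definite, since $C\succeq\lambda_nI$ and the rows of $Y$ lie in the span of the $\phi_l$ with $l>n$. Thus there are constants $\alpha,L>0$ such that, in a fixed thin tube around $\mathcal M$ and for small $\eta$,

$$\frac d{dt}\|\zeta\|\le-\alpha\big(\|\zeta\|-L\eta^2\big).\tag{12}$$

(a) By continuous dependence, $U_\eta$ is inside the tube at a fixed time $t_0$, and $\theta(t_0)\to\pi(U_0)$. By eqn (12) it stays there, with $\|\zeta(t)\|\le\|\zeta(t_0)\|e^{-\alpha(t-t_0)}+L\eta^2$. Hence the integral of $\|\dot\theta-\eta^2g_2(\theta,0,0)\|$ over $[t_0,\sigma/\eta^2]$ is $O(\eta)$. Gronwall's inequality in the time variable $\eta^2t$ proves (a).

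(b) Choose a chart centered at $\Theta_*$ in which the Jacobian of the slow field has a negative definite symmetric part on a ball $\|\theta\|\le r$. Consider the convex set

$$\mathcal N=\{\|\theta\|\le r,\ \|\zeta\|\le2L\eta^2\}.$$

By eqn (12), it contains $U_\eta^*=(\theta^*_\eta,\zeta^*_\eta)$ for small $\eta$. On $\mathcal N$, the Jacobian of eqn (11) has the blocks

$$\partial_\theta\dot\theta=\eta^2\partial_\theta g_2(\theta,0,0)+O(\eta^3),\qquad \partial_\zeta\dot\theta=O(\eta),$$

$$\partial_\theta\dot\zeta=O(\eta^2),\qquad \partial_\zeta\dot\zeta=\mathcal A(\theta,0,0)+O(\eta).$$

Put $a=\|\theta-\theta_\eta^*\|$ and $b=\|\zeta-\zeta_\eta^*\|$. Inside $\mathcal N$, their upper right derivatives satisfy

$$\dot a\le-\alpha_1\eta^2a+L_1\eta b,\qquad \dot b\le-\alpha_1b+L_1\eta^2a,$$

with $\alpha_1,L_1>0$ independent of $\eta$. For small $\eta$, the quantity $a+\sqrt\eta\,b$ therefore decays at rate at least $\alpha_1\eta^2/2$.

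By the proof of (a), with $\sigma$ large and then $\eta$ small, the solution reaches a point of $\mathcal N$ with $\|\theta\|\le r/2$. The decay of $a+\sqrt\eta\,b$ and eqn (12) keep it in $\mathcal N$ from then on. It therefore converges exponentially to $U_\eta^*$. Q.E.D.

**LEMMA 4.** *The slow flow of eqn (2) is $dU/d\sigma=\Omega U$, where the skew matrix $\Omega$ solves*

$$C\Omega+\Omega C=c\,\frac{\gamma-\beta}{\gamma+\beta}\,[T,C].\tag{13}$$

*In a suitable analytic metric on $\mathcal M$, it is gradient ascent of*

$$f=\sum_{i,j}C_{ij}^4$$

*if $\gamma>\beta$, and gradient descent of $f$ if $\gamma<\beta$.*

*Proof.* By Lemma 2 and eqn (10), we must solve $-cT=\Omega-2(\beta CX+\gamma XC)$ with $X$ symmetric. The symmetric and skew parts of this equation are

$$(\beta+\gamma)(CX+XC)=cT,\qquad \Omega=(\beta-\gamma)[C,X].$$

Thus $C\Omega+\Omega C=(\beta-\gamma)[C,CX+XC]$, which is eqn (13).

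Along a tangent vector $\Omega_1U$, the matrix $C$ changes by $[\Omega_1,C]$, and $f$ changes by $4\langle\Omega_1,[T,C]\rangle$. In the positive definite metric $\langle\Omega_1,C\Omega_2+\Omega_2C\rangle$, the slow field is therefore $\frac c4\frac{\gamma-\beta}{\gamma+\beta}\operatorname{grad}f$. Q.E.D.

It remains to exclude spurious maxima of $f$. For the fourth powers of the entries of an *orthogonal* matrix, the corresponding statement was conjectured by Zhai et al. (2020) and proved by Boumal (2024) and Jin (2026). As in Jin's proof, we work at a largest entry. Here we build the ascent direction from the spectral measure of that coordinate.

**LEMMA 5.** *A point of $\mathcal M$ at which $C$ is diagonal is a nondegenerate local maximum of $f$. At every other critical point, $f$ has a direction of strictly positive second derivative.*

*Proof.* A point is critical exactly when $[T,C]=0$. At such a point, choose orthonormal vectors $\psi_a$ with $C\psi_a=\lambda_a\psi_a$ and $T\psi_a=\mu_a\psi_a$.

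Every symmetric matrix $X=\sum_{a\ne b}\hat X_{ab}\psi_a\psi_b^\top$ equals $[\Omega,C]$ for the skew matrix with entries $\hat X_{ab}/(\lambda_b-\lambda_a)$ in this basis. Along $e^{t\Omega}Ce^{-t\Omega}$, the first two derivatives of $C$ are $X$ and $[\Omega,X]$. Hence

$$\tfrac14f''=3\sum_{i,j}C_{ij}^2X_{ij}^2-\sum_{a\ne b}\frac{\mu_a-\mu_b}{\lambda_a-\lambda_b}\hat X_{ab}^2 .\tag{14}$$

If $C$ is diagonal, the first sum vanishes and $\mu_a=\lambda_a^3$. This proves the first claim.

Now let $C$ be nondiagonal, and suppose that $f''\le0$ for all $X$. Among the rows with a nonzero off-diagonal entry, choose one with the largest diagonal entry. Call it row 1, and use homogeneity to set $C_{11}=1$. Positive definiteness gives $|C_{1j}|<1$ for $j\ne1$. Therefore

$$V_4:=\sum_{j\ne1}C_{1j}^4\;>\;V_6:=\sum_{j\ne1}C_{1j}^6\;>\;0 .\tag{15}$$

Let $\psi_{a1}$ be the first coordinate of $\psi_a$, and put $p_a=\psi_{a1}^2$ and $m_a=\mu_a-1$. The $p_a$ sum to one. The $(1,1)$ entries of $T-I$, $(T-I)C$ and $(T-I)^2$ give

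$$\sum_ap_am_a=0,\qquad \sum_ap_am_a\lambda_a=V_4,\qquad \sum_ap_am_a^2=V_6 .\tag{16}$$

Discard the indices with $p_a=0$, and number the others in decreasing order of $\lambda_a$. By eqn (16), at least two remain.

Take $\hat X_{ab}=\xi_{ab}\psi_{a1}\psi_{b1}$ with arbitrary $\xi_{ab}=\xi_{ba}$. Then

$$X_{11}=2\sum_{a<b}p_ap_b\xi_{ab},\qquad \sum_{j\ne1}C_{1j}^3X_{1j}=\big((T-I)X\big)_{11}=\sum_{a<b}p_ap_b(m_a+m_b)\xi_{ab}.$$

Keep only the first row and column in the first sum of eqn (14). By Cauchy–Schwarz, $\sum_{j\ne1}C_{1j}^2X_{1j}^2\ge(\sum_{j\ne1}C_{1j}^3X_{1j})^2/V_4$. We obtain

$$6\Big(\sum_{a<b}p_ap_b\xi_{ab}\Big)^2+\frac3{V_4}\Big(\sum_{a<b}p_ap_b(m_a+m_b)\xi_{ab}\Big)^2\le\sum_{a<b}p_ap_b\frac{m_a-m_b}{\lambda_a-\lambda_b}\xi_{ab}^2 .\tag{17}$$

Taking a single nonzero pair shows that $m_a>m_b$ whenever $a<b$. Define

$$A=\sum_{a<b}p_ap_b\frac{\lambda_a-\lambda_b}{m_a-m_b},\qquad B=\sum_{a<b}p_ap_b\frac{\lambda_a-\lambda_b}{m_a-m_b}(m_a+m_b)^2 .$$

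In eqn (17), first take $\xi_{ab}=(\lambda_a-\lambda_b)/(m_a-m_b)$, and then take this quantity times $m_a+m_b$. The two choices give

$$A\le1/6,\qquad B\le V_4/3 .\tag{18}$$

We next bound $A$ and $B$ from below. For each index $r$ except the last, put

$$t_r=\sum_{a\le r}p_a,\qquad \omega_r=t_r(1-t_r),\qquad M_r=\sum_{a\le r}p_am_a>0 .$$

Under the weights $p_a$, $M_r$ is the covariance of $m_a$ with the indicator of $a\le r$. Hence $M_r^2\le\omega_rV_6$.

Over the pairs $a\le r<b$, the sums of $p_ap_b$, of $p_ap_b(m_a-m_b)$ and of $p_ap_b(m_a+m_b)$ are $\omega_r$, $M_r$ and $(1-2t_r)M_r$, respectively. Two applications of Cauchy–Schwarz give

$$\sum_{a\le r<b}p_ap_b\frac{4V_6+(m_a+m_b)^2}{m_a-m_b}\ge\frac{4V_6\omega_r^2}{M_r}+(1-2t_r)^2M_r\ge\big(4\omega_r+(1-2t_r)^2\big)M_r=M_r .$$

Multiply by $\lambda_r-\lambda_{r+1}$ and sum over $r$. The left side becomes $4V_6A+B$. By summation by parts and eqn (16), the right side becomes $V_4$. With eqn (18),

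$$V_4\le4V_6A+B\le\tfrac23V_6+\tfrac13V_4 .$$

Thus $V_4\le V_6$, which contradicts eqn (15). Q.E.D.

*Proof of Theorem 2.* By Lemmas 4 and 5 and (F2), almost every slow trajectory converges to a stable equilibrium $\Theta_*$ at which $C$ is diagonal. Since $U\Sigma=CU$ on $\mathcal M$, the rows of $\Theta_*$ are $\pm\phi_1^\top,\dots,\pm\phi_n^\top$ in some order.

The preimage of a null set under a submersion is null. Hence, for almost every $W_0$, the point $U_0=\sqrt\beta\,W_0$ lies in $\mathcal B$, and the slow trajectory from $\pi(U_0)$ has such a limit.

By Theorem 1, there is a principal eigenstate with the same order and signs as $\Theta_*$. In the variable $U$, its rows are $\pm\sqrt{q_i}\,\phi_i^\top$. Equation (5), applied to the eigenvalues $\eta\lambda_i$, gives

$$q_i=\frac{d_i+\gamma}{\rho_i^{-1}+\gamma},$$

which tends to 1 as $\eta\to0$ by Lemma 1. These equilibria therefore tend to $\Theta_*$, and Lemma 3(b) applies. Q.E.D.

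### 3.3. A By-Product: The Exact Gradient Equalizes the Variances

The same reduction shows what happens when the derivative $S'$ is kept. Let $\bar\lambda=(\lambda_1+\dots+\lambda_n)/n$.

**THEOREM 3.** *Assume $s'''(0)\ne0$, with any $\beta>0$. For almost every $W_0$, the solution of eqn (1) with input $\epsilon x$ and $W(0)=W_0$ satisfies*

$$\lim_{\epsilon\to0}\ \limsup_{t\to\infty}\ \max_i\left|\frac{w_i^\top\Sigma w_i}{\|w_i\|^2}-\bar\lambda\right|=0 .$$

*In particular, for small enough $\epsilon$ it does not converge to a principal eigenstate.*

*Proof.* Rescale as in Section 3.2. Equation (4) becomes

$$J=J_0(U)+\frac{c\eta^2}{2\beta}\operatorname{tr}(UU^\top T)+O(\eta^3),$$

where $J_0$ is the first term of eqn (4). On $\mathcal M$, $J_0$ is constant and its gradient vanishes.

In the variable $U$, eqn (1) is $\dot U=-\mathcal G\nabla_UJ$, where the smooth operator $\mathcal G$ equals $\beta I$ at $\eta=0$. It thus has the form of eqn (9), with $\gamma=\beta$ in $F$, with $H=0$ on $\mathcal M$, and with $Q(U,0)=-\frac c2\nabla\operatorname{tr}(UU^\top T)$.

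Now $F'=-\beta\nabla^2J_0$ is symmetric, so the projection in Lemma 2 is orthogonal. The slow flow is therefore gradient descent on $\mathcal M$ of

$$g=\sum_iC_{ii}^3 .$$

Consider a critical point with $C_{ii}\ne C_{jj}$, and rotate rows $i$ and $j$ in their plane. The first derivative of $g$ is $6C_{ij}(C_{ii}^2-C_{jj}^2)$, so $C_{ij}=0$. The second derivative is then $-6(C_{ii}-C_{jj})(C_{ii}^2-C_{jj}^2)<0$, so the point is unstable.

By (F2) and Lemma 2, for almost every $W_0$ the slow trajectory $\Theta$ tends to a point where all $C_{ii}$ equal $\bar\lambda$. In particular, $g(\Theta(\sigma))\to n\bar\lambda^3$.

Fix $\sigma>0$. By Lemma 3(a), uniformly in $t\ge\sigma/\eta^2$,

$$J=\text{const}+\frac{c\eta^2}{2\beta}\,g(\pi(U))+O(\eta^3).$$

Since $J$ never increases, $g(\pi(U(t)))\le g(\Theta(\sigma))+o(1)$ as $\eta\to0$, uniformly over these times. Now let $\sigma\to\infty$. On $\mathcal M$ we have

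$$g-n\bar\lambda^3=\sum_i(C_{ii}-\bar\lambda)^2(C_{ii}+2\bar\lambda).$$

The ratio in the theorem is unchanged when $w_i$ is replaced by $u_i$, so it differs by $O(\eta^2)$ from the value of $C_{ii}$ at $\pi(U)$. The claim follows. Q.E.D.

We close this section with three remarks.

1. For two units, let $\vartheta$ be the angle by which the basis is rotated from $(\phi_1,\phi_2)$. Equation (13) says that $d\vartheta/d\sigma$ is a positive multiple of $(\beta-\gamma)\sin4\vartheta$. The slow flow selects the eigenvectors when $\gamma>\beta$, and their bisectors when $\gamma<\beta$.

2. In Theorem 3, the distortion acts like a noise whose power is a convex function of each unit's variance. Sharing the variance equally then reduces the error. Mianjy, Arora, and Vidal (2018) found a related equalization in linear nets trained with dropout.

3. Xu used $\tanh(3y)$ and samples from a ring, and he observed approximate PCA under the nonlinear Oja rule as well. Our theorems do not cover those data. The Corollary shows that, for a Gaussian input with distinct eigenvalues, the averaged Oja rule cannot have the exact eigenvectors as a stable state.

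## 4. CONCLUSIONS

For Gaussian inputs with distinct eigenvalues, the derivative omitted in Xu's simulations affects which basis is learned. Without it, true PCA is stable exactly when $\rho_{n-1}\rho_n>1$. If the sigmoid also has slope below one and a nonzero cubic term, true PCA is reached from almost every start once the input is weak enough. In the same regime, the exact gradient shares the variance equally among the units. There, the selection of eigenvectors comes from the simplification of the rule, and the LMSER principle itself works against it.

All results concern the averaged equations. Theorem 1 holds at every amplitude but is local, while Theorems 2 and 3 are global but require weak inputs. We have not determined the global behavior at large amplitude, nor that of the simplified rule at the borderline slope $\beta=1$.
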